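\documentclass[10pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\C{\mathbb{C}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\newcommand{\Aff}{\operatorname{Aff}_+(\R)}

\title{A Lie group whose Lorentzian distance approximates\\ every finite Lorentzian metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit globally hyperbolic left-invariant Lorentzian structure on a simply connected solvable Lie group of dimension $83$ is constructed. Every finite Lorentzian metric space embeds in this group with its causal order preserved and with arbitrarily small error in the distances. In particular, the group contains every finite partial order. It is also shown that in no globally hyperbolic manifold can the error be made zero for all finite spaces.
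\end{abstract}

\tableofcontents

\section{Introduction}

The Lorentzian distance between two events is the supremum of the proper times of observers travelling from the first event to the second. It always satisfies the reverse triangle inequality, and for a left-invariant structure on a Lie group one expects to be able to say much more. Sachkov \cite{sachkov} computed this distance for all left-invariant structures on the Lobachevsky plane $\Aff$. There the curvature is constant, the causal order is given by two linear inequalities, and the distance is an elementary function. For many other groups the existence of length maximizers is known \cite{LP, podobryaev}. It is natural to ask what remains of Sachkov's description on solvable groups of higher dimension, at least in the globally hyperbolic case.

We show that, in general, no closed condition on the distances between finitely many points remains except the reverse triangle inequality. We construct one globally hyperbolic left-invariant structure on a simply connected solvable Lie group $G$ of dimension $83$ with the following property (Th.~\ref{th:main}). Let $(D_{ij})$ be any finite matrix of nonnegative numbers that has zero diagonal and satisfies the reverse triangle inequality, and let $\eps>0$. Then there are points $q_i\in G$ with $|d(q_i,q_j)-D_{ij}|<\eps$ whose causal order is exactly the one defined by the matrix. Consequently $G$ contains all finite partial orders, and its finite subsets approximate compact subsets of globally hyperbolic manifolds of every dimension. Its distance has no formula of the kind found in \cite{sachkov}, whatever coordinates are used (Cor.~\ref{cor:omin}). The result is sharp in the sense that $\eps=0$ is impossible in any globally hyperbolic manifold (Th.~\ref{th:exact}). The number $83$ is not optimized, and we do not know the least possible dimension.

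The closest earlier results concern embeddings of orders. Meyer \cite{meyer} studied finite orders in Minkowski spaces. Alon and Scheinerman \cite{AS} showed by counting that a semialgebraic family of sets with finitely many parameters cannot represent all finite orders by inclusion. Felsner, Fishburn and Trotter \cite{FFT} found finite orders that embed in no Minkowski space of any dimension. Droste \cite{droste} constructed a universal past-finite causal set, which is a countable order and not a manifold. We know of no earlier homogeneous Lorentzian manifold that contains all finite orders, even with distances disregarded. Homogeneity is the difficulty, since one cannot shape a separate region of the manifold for each finite space. In Riemannian geometry it rules out such an example (Example~\ref{ex:riem}).

The proof combines several known devices. We use Eisenhart's correspondence between mechanical systems and Lorentzian metrics \cite{eisenhart}, the Maupertuis--Jacobi metric, and a rescaling of null coordinates in the spirit of Penrose \cite{penrose}. It is known that Penrose limits can lose homogeneity \cite{philip}. The matrix $(D_{ij})$ is stored in three real parameters by means of Kronecker's theorem, much as the functions $\sin\omega t$ store arbitrary finite patterns of signs. Finally, our nearly longest curves collect their length close to the absolute of a Lobachevsky plane. This is the device by which infinite distances are obtained in \cite{sachkov}.

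The paper is organized as follows. Section~\ref{sec:lor} contains definitions and standard facts. The group $G$ is defined in Sec.~\ref{sec:group}, and its global hyperbolicity is proved in Sec.~\ref{sec:exist}. In Sec.~\ref{sec:dist} we bound the distance on $G$ in terms of mechanical systems on $\R^4$ with trigonometric potentials. In Sec.~\ref{sec:lattice} we choose potentials that confine the motion to a lattice and give prescribed costs to lattice paths. The main theorem, its corollaries and its sharpness are proved in Sec.~\ref{sec:emb}. Section~\ref{sec:ex} contains examples.

\section{Lorentzian manifolds and finite Lorentzian metric spaces}\label{sec:lor}

Let $(M,g)$ be a time-oriented Lorentzian manifold of signature $(-,+,\dots,+)$. We call a Lipschitzian curve $q(t)$ admissible if its velocity is almost everywhere future directed and satisfies $g(\dot q)\le0$. Its length is $\int|g(\dot q)|^{1/2}dt$. The causal future $J^+(q)$ consists of $q$ and the endpoints of admissible curves starting at $q$. The distance $d(q,q')$ is the supremum of the lengths of admissible curves from $q$ to $q'$, and it is $0$ if there are none. Piecewise smooth curves give the same $J^+$ and $d$. The manifold is globally hyperbolic if it is strongly causal and all diamonds $J^+(q)\cap J^-(q')$ are compact.

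\begin{theorem}\label{th:known}
\begin{itemize}
\item[$(1)$] If some subset of $M$ is met exactly once by each inextendible timelike curve, then $M$ is globally hyperbolic {\em(\cite{oneill}, Ch.~14)}.
\item[$(2)$] If $M$ is globally hyperbolic, then $d$ is finite and continuous, $d(q,q)=0$, and $q$ is joined to any other point of $J^+(q)$ by a length maximizer {\em(\cite{oneill}, Ch.~14)}.
\item[$(3)$] If $M$ is globally hyperbolic, then $d$ is locally Lipschitzian on the open set $\{d>0\}\subset M\times M$ {\em(\cite{mccann}, Sec.~3)}.
\end{itemize}
\end{theorem}

By a \emph{finite Lorentzian metric space} we mean a set $\{1,\dots,N\}$ with a matrix of numbers $D_{ij}\in[0,+\infty)$ such that
\begin{equation}\label{reverse}
D_{ii}=0,\qquad\qquad D_{ik}\ge D_{ij}+D_{jk}\quad\text{whenever } D_{ij}>0 \text{ and } D_{jk}>0 .
\end{equation}
These are the causets of Minguzzi and Suhr \cite{MS}, except that we do not require $D$ to distinguish points. The relation $D_{ij}>0$ is a strict partial order. For any points $q_1,\dots,q_N$ of a globally hyperbolic manifold, the matrix $d(q_i,q_j)$ satisfies \eqref{reverse}.

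\section{The group and its Lorentzian structure}\label{sec:group}

Let $e_1,\dots,e_4$ be the standard basis of $\R^4$, and put
$$
\alpha=\sqrt2\,(e_2-e_3),\qquad \beta=\sqrt2\,(e_1-e_2),\qquad \mu=\sqrt2\,e_1+\sqrt3\,e_3,\qquad \nu=\sqrt2\,e_4 .
$$
Let $\Sigma\subset\R^4$ consist of the following $16+10+12=38$ frequencies:
\begin{align}
&e_a\quad(1\le a\le4),\qquad e_a\pm e_b\quad(1\le a<b\le4),\label{fr1}\\
&\alpha,\quad \alpha\pm e_1,\quad \alpha\pm e_4,\qquad \beta,\quad \beta\pm e_3,\quad \beta\pm e_4,\label{fr2}\\
&\sigma,\quad \sigma\pm e_2\qquad\text{for } \sigma\in\{\mu,\ \nu,\ \mu+\nu,\ \mu-\nu\}.\label{fr3}
\end{align}
Consider the real Euclidean space $E=\R\oplus\C^\Sigma$ of dimension $77$. For $z\in\R^4$ let $R(z)$ be the rotation of $E$ that fixes the summand $\R$ and multiplies the coordinate with index $\sigma$ by $e^{2\pi i\langle\sigma,z\rangle}$. Put $\psi(z)=R(z)(1,\dots,1)$, so that $|\psi(z)|^2=39$. The functions $z\mapsto\langle\xi,\psi(z)\rangle$, $\xi\in E$, form the space
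$$
\W=\operatorname{span}_\R\{1,\ \cos2\pi\langle\sigma,z\rangle,\ \sin2\pi\langle\sigma,z\rangle\mid\sigma\in\Sigma\}.
$$

Let $G=\R\times\R\times E\times\R^4$, with points $q=(u,v,x,z)$. Throughout the paper we write $s=z_1$. The product is
$$
(u,v,x,z)\cdot(u',v',x',z')=\big(u+e^{-3s}u',\ v+e^{s}v',\ x+e^{-s}R(z)x',\ z+z'\big).
$$
Thus $G=\R^{79}\rtimes\R^4$ is a simply connected two-step solvable Lie group. The forms
$$
\omega_1=e^{3s}du,\qquad \omega_2=e^{-s}dv,\qquad \omega_3=e^{s}R(z)^{-1}dx,\qquad dz
$$
make up a left-invariant coframe, where $\omega_3$ takes values in $E$. We equip $G$ with the left-invariant Lorentzian structure
\begin{align}
g&=-\omega_2^2+(\omega_1-\omega_2)^2+|\omega_3+\psi(0)\,\omega_1|^2+|dz|^2\label{g1}\\
&=-2e^{2s}du\,dv+e^{6s}du^2+e^{2s}\big|dx+e^{2s}\psi(z)\,du\big|^2+|dz|^2\label{g2}
\end{align}
and the time orientation $\omega_2>0$. By \eqref{g1}, future directed nonspacelike vectors satisfy $|\omega_1-\omega_2|\le\omega_2$. Hence along admissible curves
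\begin{equation}\label{signs}
\dot u\ge0,\qquad \dot v>0 .
\end{equation}

\begin{remark}
The subgroup on which only $u$ and $s$ are nonzero is the Lobachevsky plane of affine maps $a\mapsto e^{-3s}a+u$. Its absolute corresponds to $s=+\infty$.
\end{remark}

\section{Existence of length maximizers}\label{sec:exist}

\begin{theorem}\label{th:gh}
The Lorentzian manifold $(G,g)$ is globally hyperbolic. In particular, its distance is finite and continuous, and distinct causally related points are joined by length maximizers.
\end{theorem}
\begin{proof}
Put $T=u+v$. By \eqref{g2} and \eqref{signs}, along an admissible curve $\dot T>0$ and
\begin{equation}\label{cone}
\dot T^2\ \ge\ 2\dot u\dot v\ \ge\ e^{4s}\dot u^2+e^{-2s}|\dot z|^2+\big|\dot x+e^{2s}\psi(z)\dot u\big|^2 .
\end{equation}
This gives $e^{-s}|\dot z|\le\dot T$. We also have $e^{s}|\dot z|\le\dot v\le\dot T$. Indeed, if $\dot u=0$, then $\dot z=0$; and if $\dot u>0$, then we use that the right-hand side of \eqref{cone} is at least $2e^s\dot u|\dot z|$. Therefore
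$$
|\dot z|\le\dot T,\qquad |\dot u|+|\dot v|=\dot T,\qquad |\dot x|\le\big(1+\sqrt{39}\,e^{2s}\big)\dot T .
$$
If $T$ is bounded on a future or past half of a timelike curve, then $z$ is bounded on it. So this half has finite Euclidean length and has an endpoint. Thus along an inextendible timelike curve $T$ is strictly monotone and takes all real values. Now apply items (1) and (2) of Th.~\ref{th:known}, with the subset $\{T=0\}$.
\end{proof}

\section{Bounds for the Lorentzian distance}\label{sec:dist}

In this section we fix a function $W\in\W$ with $W\ge0$, which we call a potential. For a Lipschitzian curve $\gamma:[0,\tau]\to\R^4$ and points $z,z'\in\R^4$, define the action and the Jacobi distance
$$
A_W(\gamma)=\frac12\int_0^\tau\big(W(\gamma)+|\dot\gamma|^2\big)\,dt,\qquad\qquad
\rho_W(z,z')=\inf\int\sqrt{W(\gamma)}\,|\dot\gamma|\,dt .
$$
The infimum is taken over all Lipschitzian curves from $z$ to $z'$.

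\subsection{Coordinates adapted to a potential}

Choose $\xi\in E$ such that $2\langle\xi,\psi(z)\rangle=1+W(z)$. For $\delta>0$ introduce global coordinates $(U,V,X,z)$ on $G$ by
\begin{equation}\label{coord}
u=\delta U,\qquad x=X+\frac{U}{\delta}\,\xi,\qquad v=\frac V\delta+\frac{\langle\xi,X\rangle}{\delta^2}+\frac{|\xi|^2U}{2\delta^3}.
\end{equation}
The structure $g$ stays fixed; only the coordinates depend on $W$ and $\delta$.

\begin{lemma}
Let $\theta=e^{2s}dU$. Then
\begin{equation}\label{g3}
g=-2\theta\,dV+(1+W(z))\,\theta^2+|dz|^2+e^{2s}\big(\delta^2\theta^2+|dX+\delta\psi(z)\theta|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $e^{6s}du^2=\delta^2e^{2s}\theta^2$ and
\begin{align*}
2\,du\,dv&=2\,dU\,dV+\frac2\delta\langle\xi,dX\rangle\,dU+\frac{|\xi|^2}{\delta^2}dU^2,\\
|dx+e^{2s}\psi\,du|^2&=|dX+\delta\psi\theta|^2+2\langle\xi,\psi\rangle\,\theta\,dU+\frac2\delta\langle\xi,dX\rangle\,dU+\frac{|\xi|^2}{\delta^2}dU^2 .
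\end{align*}
On substitution into \eqref{g2}, the terms with negative powers of $\delta$ cancel.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Let $\delta>0$, and let $q=(U,V,X,z)$ and $q'=(U',V',X',z')$ in coordinates \eqref{coord}. If $q'\in J^+(q)$, then
$$
U\le U'\qquad\text{and}\qquad 0\le d(q,q')\le V'-V-\rho_W(z,z').
$$
\end{proposition}
\begin{proof}
Take an admissible curve from $q$ to $q'$, and write $\theta=e^{2s}\dot U$ and $l=|g(\dot q)|^{1/2}$ along it. By \eqref{signs}, $\theta\ge0$, so $U\le U'$. Where $\theta>0$, we drop the last term of \eqref{g3} and get
$$
\dot V\ \ge\ \frac{l^2+\theta^2}{2\theta}+\frac{W\theta^2+|\dot z|^2}{2\theta}\ \ge\ l+\sqrt W\,|\dot z| .
$$
Where $\theta=0$, formula \eqref{g3} forces $\dot z=0$, $\dot X=0$ and $l=0$. Then $\dot V=\delta\dot v>0$, so $\dot V\ge l+\sqrt W|\dot z|$ again. It remains to integrate this inequality.
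\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $z,z'$ be zeros of $W$ with first coordinates $s,s'$. Let $\gamma:[0,\tau]\to\R^4$ be a Lipschitzian curve from $z$ to $z'$ whose first coordinate is nondecreasing. Let $V,V'\in\R$ and $\eps>0$, and suppose that the number $\ell=V'-V-A_W(\gamma)$ satisfies
\begin{equation}\label{wait}
\ell\ge\eps+\tau,\qquad\qquad \tau+(\ell+\eps)\,e^{-2(s'-s)}\le\eps .
\end{equation}
Let $q_\delta,q'_\delta\in G$ be the points $(-\eps e^{-2s},V,0,z)$ and $(-\eps e^{-2s'},V',0,z')$ in coordinates \eqref{coord}. Then
$$\liminf_{\delta\to0}d(q_\delta,q'_\delta)\ge\ell .$$
\end{proposition}
\begin{proof}
For $r\in[0,\ell-\tau]$ let $\gamma^r:[0,\ell]\to\R^4$ be the curve that rests at $z$ for time $r$, then follows $\gamma$, and then rests at $z'$. Since $W(z)=W(z')=0$, we have $A_W(\gamma^r)=A_W(\gamma)$. The function $I(r)=\int_0^\ell e^{-2\gamma^r_1(t)}dt$ is continuous, and by \eqref{wait}
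$$
I(0)\ \le\ \tau e^{-2s}+\ell e^{-2s'}\ \le\ \eps\big(e^{-2s}-e^{-2s'}\big)\ \le\ (\ell-\tau)e^{-2s}\ \le\ I(\ell-\tau).
$$
So there is $r$ with $I(r)=\eps(e^{-2s}-e^{-2s'})$. It does not depend on $\delta$.

Lift $\gamma^r$ to a curve $q(t)$ in $G$, starting at $q_\delta$, by the equations
$$
X=0,\qquad \dot U=e^{-2\gamma_1^r},\qquad \dot V=1+\tfrac12\big(W(\gamma^r)+|\dot\gamma^r|^2\big).
$$
Along this curve $U$ increases by $I(r)$, and $V$ increases by $\ell+A_W(\gamma)=V'-V$. Thus $q(\ell)=q'_\delta$. Since $\theta(\dot q)=1$, formula \eqref{g3} gives
$$
g(\dot q)=-1+40\,\delta^2e^{2\gamma^r_1}\le-1+40\,\delta^2e^{2s'} .
$$
For small $\delta$ the curve is timelike, and it is future directed because $\dot u>0$. Its length tends to $\ell$ as $\delta\to0$.
\end{proof}

\section{Lattice paths}\label{sec:lattice}

Let $c_1,\dots,c_4$ be nonnegative trigonometric polynomials on $\R^4$, with arbitrary real frequencies, such that $c_a$ does not depend on $z_a$. A \emph{monotone path} in $\Z^4$ is a sequence of steps $k\to k+e_a$, and such a step has cost $c_a(k)$. For $n,m\in\Z^4$ with $n\le m$ coordinatewise, let $C(n,m)$ be the least total cost of a monotone path from $n$ to $m$. All these paths have $\|m-n\|_1$ steps.

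\subsection{Potentials that confine the motion to the lattice}

Put $S_a=\sin^2\pi z_a$ and $\widehat S_a=\sum_{b\ne a}S_b$. For $\Lambda\ge1$ and $\lambda>0$ consider the function
\begin{equation}\label{W}
W=\frac{\pi^2}4\sum_{a=1}^4S_a\big(\Lambda^2+2\Lambda c_a+1+\lambda\widehat S_a\big).
\end{equation}
It is nonnegative and vanishes on $\Z^4$. We define $A_W$ and $\rho_W$ by the formulas of Sec.~\ref{sec:dist}.

\begin{proposition}\label{prop:lattice}
One can choose $\lambda=\lambda(\Lambda)$ so that the following holds as $\Lambda\to\infty$, for any fixed $n\le m$ in $\Z^4$.
\begin{itemize}
\item[$(1)$] $\rho_W(n,m)\ge\Lambda\|m-n\|_1+C(n,m)+o(1)$.
\item[$(2)$] There are Lipschitzian curves $\gamma:[0,\tau]\to\R^4$ from $n$ to $m$, with nondecreasing coordinates, such that $\tau=o(1)$ and $A_W(\gamma)=\Lambda\|m-n\|_1+C(n,m)+o(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $F_a=\Lambda^2+2\Lambda c_a$ and $F=\max_a\sup F_a$. Both $\sqrt{F_a}$ and $\sqrt{F_a+1}$ are equal to $\Lambda+c_a+O(1/\Lambda)$.

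For $z\in\R^4$ let $z^*$ be a nearest point of $\Z^4$. The function $F_a$ is uniformly continuous and does not depend on $z_a$. So there is $\eta=\eta(\Lambda)>0$ such that $F_a(z^*)\le F_a(z)+1$ whenever $\widehat S_a(z)\le\eta$. If $\widehat S_a(z)>\eta$, then $F_a(z^*)\le F\widehat S_a(z)/\eta$. We set $\lambda=F(1+1/\eta)$ and obtain
\begin{equation}\label{lam}
F_a(z^*)+F\widehat S_a(z)\le F_a(z)+1+\lambda\widehat S_a(z),\qquad z\in\R^4,\quad a=1,\dots,4 .
\end{equation}

(1) Give the undirected edge $\{k,k+e_a\}$ of $\Z^4$ the length $\sqrt{F_a(k)}\ge\Lambda$, and let $\varphi(k)$ be the resulting graph distance from $n$ to $k$. A path from $n$ to $m$ that is not monotone has length at least $\Lambda\|m-n\|_1+2\Lambda$, so for large $\Lambda$ it is not shortest. Hence
\begin{equation}\label{phi}
\varphi(n)=0,\qquad \varphi(m)=\Lambda\|m-n\|_1+C(n,m)+o(1).
\end{equation}

Extend $\varphi$ to each cube $k+[0,1]^4$ as the function that is affine in each of the four variables $\sin^2\frac\pi2(z_a-k_a)$. The extensions agree on common faces, and their normal derivatives vanish there. Thus $\varphi\in C^1(\R^4)$. In the cube,
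$$
\frac{\partial\varphi}{\partial z_a}=\frac\pi2\,\sin\pi(z_a-k_a)\,\sum_e w_e\,\Delta_e\varphi .
$$
Here $e$ runs over the eight edges of the cube parallel to $e_a$, $\Delta_e\varphi$ is the increment of $\varphi$ along $e$, and the interpolation weights $w_e\ge0$ have sum $1$. Each $|\Delta_e\varphi|$ is at most the length of $e$. Take $z^*$ among the vertices of the cube. The edge through $z^*$ has weight
$$
\prod_{b\ne a}\Big(1-\sin^2\frac\pi2(z_b-z^*_b)\Big)\ge1-\widehat S_a(z),
$$
because $|z_b-z^*_b|\le\frac12$. By convexity,
$$
\Big(\sum_ew_e\Delta_e\varphi\Big)^2\le\sum_ew_e(\Delta_e\varphi)^2\le F_a(z^*)+F\widehat S_a(z).
$$
Together with \eqref{lam} this gives $|\nabla\varphi|^2\le W$ on $\R^4$. So $\rho_W(n,m)\ge\varphi(m)-\varphi(n)$, and item (1) follows from \eqref{phi}.

(2) Let $\gamma$ follow a monotone path of least cost with the speed $\sqrt{W+1}$. On an edge $z=k+re_a$, $0\le r\le1$, we have $W=\frac{\pi^2}{4}(F_a(k)+1)\sin^2\pi r$. The time spent on the edge is $\int_0^1(W+1)^{-1/2}dr$, which tends to $0$ by dominated convergence. The action on the edge is $\int_0^1\frac{2W+1}{2\sqrt{W+1}}\,dr$, and
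$$
\sqrt W\le\frac{2W+1}{2\sqrt{W+1}}\le\sqrt{W+1}\le\sqrt W+\frac1{\sqrt{W+1}} .
$$
Thus this action is $\int_0^1\sqrt W\,dr+o(1)=\sqrt{F_a(k)+1}+o(1)=\Lambda+c_a(k)+o(1)$. Summing over the edges proves item (2).
\end{proof}

\subsection{An arithmetic lemma}

Let $\F$ be the three-parameter family of functions $f(y,w,t)=P(y,w,t)^2$, where
$$
P=(p_1\cos\chi+p_2\sin\chi)\sin(\pi\sqrt2\,t)+p_3\cos\chi\,\cos(\pi\sqrt2\,t),\qquad \chi=\pi(\sqrt2\,y+\sqrt3\,w),\qquad p\in\R^3 .
$$

\begin{lemma}\label{lem:arith}
Let $(y_l,w_l)$, $l=1,\dots,L$, be distinct points of $\Z^2$, let $r_1,\dots,r_L\ge0$, and let $0<\eta\le1$. Then there are $f\in\F$ and integers $t_1<\dots<t_L$ such that for each $l$:
\begin{itemize}
\item[$(1)$] $|f(y_l,w_l,t_l)-r_l|<\eta$,
\item[$(2)$] $f(y_l,w_l,t)\ge r_l$ for all integers $t\in[t_1,t_L]$ with $t\ne t_l$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi_l=\pi(\sqrt2\,y_l+\sqrt3\,w_l)$. The numbers $1,\sqrt2,\sqrt3$ are linearly independent over $\Q$, so $\cos\chi_l\ne0$ and the numbers $\tan\chi_l$ are distinct. Choose a real number $\vartheta$ transcendental over $\Q(\sqrt2,\tan\chi_1,\dots,\tan\chi_L)$, and put
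$$
m_l=\frac1{\vartheta-\tan\chi_l},\qquad A_l=\vartheta\cos\chi_l-\sin\chi_l\ne0 .
$$
Simple fractions with distinct poles are linearly independent, so the numbers $m_l$ are linearly independent over $\Q(\sqrt2)$. Choose $B>0$ such that
\begin{equation}\label{B}
\frac{B|A_l|}{2\pi}\ge2\sqrt{r_l}+1,\qquad l=1,\dots,L .
\end{equation}

Denote by $\zeta'$ the Galois conjugate of $\zeta\in\Z[\sqrt2]$. We claim that the subgroup
$$
\big\{(\zeta_l',\ \zeta_l-hm_l)_{l=1}^L\ \big|\ \zeta_1,\dots,\zeta_L\in\Z[\sqrt2],\ h\in\R\big\}
$$
is dense in $\R^{2L}$. By Kronecker's theorem, it suffices to show that a linear form which takes only integer values on this subgroup is zero. Let the form have coefficients $(a_l,b_l)_{l=1}^L$. Taking $h=0$, one $\zeta_l$ equal to $1$ or $\sqrt2$, and the others equal to $0$, we get $a_l+b_l\in\Z$ and $\sqrt2(b_l-a_l)\in\Z$. Hence $b_l\in\Q(\sqrt2)$. Varying $h$ we get $\sum b_lm_l=0$, so all $b_l$ vanish. Then $a_l$ and $\sqrt2a_l$ are both integers, so $a_l=0$. This proves the claim.

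Consequently there are $h\in\R$ and $\zeta_l\in\Z[\sqrt2]$ such that
\begin{equation}\label{zeta}
1>\zeta_1'>\dots>\zeta_L'>0,\qquad\qquad \big|B^2A_l^2(\zeta_l-hm_l)^2-r_l\big|<\eta .
\end{equation}
Let $\kappa=3-2\sqrt2\in(0,1)$, so that $\kappa'=1/\kappa$. For a positive integer $k$, let $t_l\in\Z$ be the coefficient of $\sqrt2$ in $\zeta_l\kappa^k\in\Z[\sqrt2]$. Then
$$
\sqrt2\,t_l\equiv\zeta_l\kappa^k\pmod 1,\qquad\qquad t_l=\frac{\zeta_l\kappa^k-\zeta_l'\kappa^{-k}}{2\sqrt2}.
$$
By \eqref{zeta}, for large $k$ we have $t_1<\dots<t_L$ and $t_L-t_1\le\kappa^{-k}$. Take $p=\frac{B}{\pi\kappa^k}(\vartheta,\,-1,\,-\pi h\kappa^k)$. Since $\cos\chi_l=A_lm_l$, we have
$$
P(y_l,w_l,t)=\frac{BA_l}{\pi\kappa^k}\,Q_l(t),\qquad Q_l(t)=\sin(\pi\sqrt2\,t)-\pi hm_l\kappa^k\cos(\pi\sqrt2\,t).
$$

(1) We have $\pm Q_l(t_l)=\sin(\pi\zeta_l\kappa^k)-\pi hm_l\kappa^k\cos(\pi\zeta_l\kappa^k)$. Thus $f(y_l,w_l,t_l)\to B^2A_l^2(\zeta_l-hm_l)^2$ as $k\to\infty$. By \eqref{zeta}, item (1) holds for large $k$. Fix such a $k$.

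(2) Let $j\ge1$ be an integer, and let $i$ be the integer nearest to $\sqrt2j$. Then $|\sqrt2j-i|\ge1/(\sqrt2j+i)\ge1/(4j)$, whence $|\sin(\pi\sqrt2j)|\ge1/(2j)$. The function $Q_l$ is a sinusoid with amplitude at least $1$, and $|\sin a|+|\sin b|\ge|\sin(a-b)|$. So for an integer $t\in[t_1,t_L]$ with $t\ne t_l$,
$$
|Q_l(t)|+|Q_l(t_l)|\ge\big|\sin\big(\pi\sqrt2\,(t-t_l)\big)\big|\ge\kappa^k/2 .
$$
By item (1) and \eqref{B}, it follows that $|P(y_l,w_l,t)|\ge\frac{B|A_l|}{2\pi}-\sqrt{r_l+1}\ge\sqrt{r_l}$.
\end{proof}

\subsection{Paths with prescribed costs}

From now on we use the costs
\begin{equation}\label{costs}
c_1=K\sin^2\big(\pi\sqrt2(z_2-z_3)\big),\quad c_2=f(z_1,z_3,z_4),\quad c_3=K\sin^2\big(\pi\sqrt2(z_1-z_2)\big),\quad c_4=c_1+c_3,
\end{equation}
where $K>0$ and $f\in\F$. They are nonnegative, and $c_a$ does not depend on $z_a$.

\begin{lemma}\label{lem:inW}
For the costs \eqref{costs}, the function \eqref{W} belongs to $\W$.
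\end{lemma}
\begin{proof}
Up to sign, the nonzero frequencies of $S_a$, $c_1$ and $c_3$ are $e_a$, $\alpha$ and $\beta$ respectively. Those of $c_2$ are among $\mu$, $\nu$, $\mu\pm\nu$. So, up to sign, the nonzero frequencies of $S_a$ and of $S_aS_b$, $a\ne b$, are listed in \eqref{fr1}. Those of $S_1c_1$, $S_3c_3$, $S_4c_4$ are listed in \eqref{fr1} and \eqref{fr2}, and those of $S_2c_2$ in \eqref{fr1} and \eqref{fr3}.
\end{proof}

\begin{proposition}\label{prop:costs}
Let $N\ge2$, and let numbers $r_{ij}\ge0$, $1\le i<j\le N$, satisfy $r_{ik}\le r_{ij}+r_{jk}$ for $i<j<k$. Let $\Delta$ be a positive integer, and let $0<\eta\le1$. Then there are costs \eqref{costs} and points $n^1\le\dots\le n^N$ of $\Z^4$ such that the first coordinate of $n^i$ is $\Delta i$ and
$$
|C(n^i,n^j)-r_{ij}|\le\eta,\qquad i<j .
$$
\end{proposition}
\begin{proof}
Let $r^*=\max r_{ij}$. For integers $y,w\in[\Delta,\Delta N]$ put
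$$
r(y,w)=\begin{cases}\dfrac{r_{ij}}{\Delta(j-i)}&\text{if }(y,w)=(\Delta j,\Delta i)\text{ with } i<j,\\[2mm] r^*&\text{otherwise.}\end{cases}
$$
List the pairs $(y,w)$ in lexicographic order, and apply Lemma~\ref{lem:arith} to the values $r(y,w)$ with accuracy $\eta/(\Delta N)$. We get a function $f\in\F$ and integers $t(y,w)$ that increase in this order. Choose $K>0$ such that $K\sin^2(\pi\sqrt2\,k)\ge r^*$ for $k=1,\dots,\Delta N$, and put
$$
n^i=\big(\Delta i,\ \Delta i,\ \Delta i,\ t(\Delta i,\Delta i)\big).
$$

\emph{Upper bound.} For $i<j$ the integer $t=t(\Delta j,\Delta i)$ lies between $t(\Delta i,\Delta i)$ and $t(\Delta j,\Delta j)$. Consider the monotone path made of five segments
$$
n^i\to(\Delta i,\Delta i,\Delta i,t)\to(\Delta j,\Delta i,\Delta i,t)\to(\Delta j,\Delta j,\Delta i,t)\to(\Delta j,\Delta j,\Delta j,t)\to n^j .
$$
All the segments except the third have zero cost. The third costs $\Delta(j-i)f(\Delta j,\Delta i,t)\le r_{ij}+\eta$.

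\emph{Lower bound.} Take any monotone path from $n^i$ to $n^j$. It stays in the box $n^i\le z\le n^j$. If some step in a direction $e_1$, $e_3$ or $e_4$ has nonzero cost, then this cost is at least $r^*\ge r_{ij}$, and we are done. So suppose that all these steps have zero cost. Then at both ends of each of them
\begin{equation}\label{z2}
z_2\in\{z_1,z_3\}.
\end{equation}
The same holds at $n^i$ and $n^j$.

Consider a maximal run of consecutive steps in the direction $e_2$, along which $z_2$ grows from $w$ to $y$. The coordinates $z_1,z_3,z_4$ are constant on the run, and \eqref{z2} holds at both its ends. Hence $\{z_1,z_3\}=\{w,y\}$. By Lemma~\ref{lem:arith}, the run costs at least
$$
(y-w)\Big(r(z_1,z_3)-\frac\eta{\Delta N}\Big).
$$
If for some run the pair $(z_1,z_3)$ falls under the second case of the definition of $r$, then the path costs at least $r^*-\eta$. Otherwise the successive runs take $z_2$ through values $\Delta i_0<\dots<\Delta i_k$ with integers $i=i_0<\dots<i_k=j$. The lengths of the runs add up to less than $\Delta N$, so the path costs at least $r_{i_0i_1}+\dots+r_{i_{k-1}i_k}-\eta\ge r_{ij}-\eta$.
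\end{proof}

\section{Embeddings of finite Lorentzian metric spaces}\label{sec:emb}

\subsection{Almost isometric embeddings}

\begin{theorem}\label{th:main}
Let $(D_{ij})_{i,j=1}^N$ be a finite Lorentzian metric space, and let $\eps>0$. Then there are distinct points $q_1,\dots,q_N\in G$ such that for all $i\ne j$:
\begin{itemize}
\item[$(1)$] if $D_{ij}=0$, then $q_j\notin J^+(q_i)$, and so $d(q_i,q_j)=0$;
\item[$(2)$] if $D_{ij}>0$, then $d(q_i,q_j)>0$ and $|d(q_i,q_j)-D_{ij}|<\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $N\ge2$, and that the points are numbered so that $D_{ij}>0$ implies $i<j$. We may also assume that $\eps\le1$, and that $3\eps\le D_{ij}$ whenever $D_{ij}>0$.

\emph{Choice of the costs.} Let $H=1+\max D_{ij}$. For $i<j$ put
$$
r_{ij}=\begin{cases}H(j-i)-D_{ij}&\text{if }D_{ij}>0,\\ HN&\text{if }D_{ij}=0.\end{cases}
$$
Then $0\le r_{ij}\le HN$, and $r_{ik}\le r_{ij}+r_{jk}$ for $i<j<k$. Indeed, if $D_{ij}$ and $D_{jk}$ are positive, this follows from \eqref{reverse}; otherwise the right-hand side is at least $HN$. Choose a positive integer $\Delta$ such that
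\begin{equation}\label{Delta}
(H+1)\,e^{-2\Delta}\le\eps/2 .
\end{equation}
Proposition~\ref{prop:costs} gives costs \eqref{costs} and points $n^1\le\dots\le n^N$ with $|C(n^i,n^j)-r_{ij}|\le\eps/2$.

\emph{Choice of the potential.} Let $W$ be given by \eqref{W}, with $\lambda=\lambda(\Lambda)$ from Propos.~\ref{prop:lattice}. By Lemma~\ref{lem:inW}, $W\in\W$. Put $V_i=\Lambda\|n^i-n^1\|_1+Hi$, so that
$$
V_j-V_i=\Lambda\|n^j-n^i\|_1+H(j-i),\qquad i<j .
$$
The number $H(j-i)-r_{ij}$ is equal to $D_{ij}$ if $D_{ij}>0$, and it is at most $-1$ otherwise. So, by Propos.~\ref{prop:lattice}, we can fix $\Lambda$ so large that the following holds for all $i<j$.
\begin{itemize}
\item[(a)] If $D_{ij}=0$, then $V_j-V_i-\rho_W(n^i,n^j)<0$.
\item[(b)] If $D_{ij}>0$, then $V_j-V_i-\rho_W(n^i,n^j)<D_{ij}+\eps$.
\item[(c)] If $D_{ij}>0$, then there is a curve $\gamma_{ij}$ from $n^i$ to $n^j$, with nondecreasing coordinates and duration $\tau_{ij}\le\eps/2$, such that $\ell_{ij}=V_j-V_i-A_W(\gamma_{ij})$ satisfies $|\ell_{ij}-D_{ij}|<\eps$.
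\end{itemize}

\emph{Choice of the points.} In coordinates \eqref{coord} put
$$
q_i=\big(-\eps e^{-2\Delta i},\ V_i,\ 0,\ n^i\big).
$$
The coordinate $U$ of $q_i$ strictly increases with $i$. So the points are distinct, and by Propos.~\ref{prop:upper}, $q_j\notin J^+(q_i)$ for $j<i$. For $i<j$, item (1) follows from (a) and the same proposition. Similarly, (b) gives $d(q_i,q_j)<D_{ij}+\eps$ in item (2). All this holds for every $\delta>0$.

Finally, let $D_{ij}>0$. By (c) and \eqref{Delta},
$$
\ell_{ij}>2\eps>\eps+\tau_{ij},\qquad\qquad \tau_{ij}+(\ell_{ij}+\eps)\,e^{-2\Delta(j-i)}\le\frac\eps2+(H+1)e^{-2\Delta}\le\eps .
$$
These are conditions \eqref{wait}. Since $W$ vanishes at $n^i$ and $n^j$, Propos.~\ref{prop:lower} gives
$$
\liminf_{\delta\to0}d(q_i,q_j)\ge\ell_{ij}>D_{ij}-\eps>0 .
$$
There are finitely many pairs $(i,j)$, so any sufficiently small $\delta$ serves for all of them.
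\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:order}
Every finite partially ordered set is isomorphic to a subset of $G$ with the causal order. On this subset, a point $q'\ne q$ lies in $J^+(q)$ if and only if $d(q,q')>0$.
\end{corollary}
\begin{proof}
Number the elements so that $i\prec j$ implies $i<j$. Apply Th.~\ref{th:main} with $D_{ij}=j-i$ for $i\prec j$, and $D_{ij}=0$ otherwise.
\end{proof}

\begin{corollary}
For each $N$, the closure of the set of matrices $(d(q_i,q_j))_{i,j=1}^N$, $q_i\in G$, is the set of all nonnegative matrices satisfying \eqref{reverse}. Thus every closed condition satisfied by the distances between any $N$ points of $G$ follows from \eqref{reverse}.
\end{corollary}
\begin{proof}
Conditions \eqref{reverse} define a closed set. It contains all distance matrices of $G$, and they are dense in it by Th.~\ref{th:main}.
\end{proof}

\begin{corollary}
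Let $Y$ be a compact subset of a globally hyperbolic manifold $M$ of any dimension, with distance $d_M$. For every $\eps>0$ there is a map $\Phi:Y\to G$ with finite image such that $|d(\Phi(p),\Phi(p'))-d_M(p,p')|<\eps$ for all $p,p'\in Y$.
\end{corollary}
\begin{proof}
The function $d_M$ is uniformly continuous on $Y\times Y$ with respect to an auxiliary Riemannian metric. So a nearest-point map from $Y$ to a sufficiently fine finite net changes $d_M$ by less than $\eps/2$. Apply Th.~\ref{th:main} to the net with accuracy $\eps/2$.
\end{proof}

The formulas for the distance in \cite{sachkov} use finitely many arithmetic operations, square roots, logarithms, inverse trigonometric and hyperbolic functions, and case distinctions. Every such formula is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. On $G$ no change of coordinates, even a discontinuous one, leads to a formula of this kind.

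\begin{corollary}\label{cor:omin}
There is no map $\iota:G\to\R^m$ and set $Z\subset\R^m\times\R^m$, definable in an o-minimal expansion of the real field, such that $d(q,q')>0$ if and only if $(\iota(q),\iota(q'))\in Z$.
\end{corollary}
\begin{proof}
The fibres $Z_b=\{a\mid(a,b)\in Z\}$ of a definable set form a Vapnik--Chervonenkis class (\cite{dries}, Ch.~5). That is, for some $k$ there is no $k$-element set all of whose subsets are cut out by fibres. Consider the order with elements $a_1,\dots,a_k$ and $b_I$, $I\subset\{1,\dots,k\}$, whose only relations are $a_i\prec b_I$ for $i\in I$. Embed it in $G$ by Cor.~\ref{cor:order}. Then the points $\iota(a_1),\dots,\iota(a_k)$ are distinct, and the fibres $Z_{\iota(b_I)}$ cut out all subsets of them, a contradiction.
\end{proof}

\subsection{Isometric embeddings}

The error in Th.~\ref{th:main} cannot be removed, even if homogeneity is given up.

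\begin{theorem}\label{th:exact}
Let $M$ be a globally hyperbolic manifold of dimension $n$. Then some Lorentzian metric space with $4n+2$ points has no distance-preserving map to $M$.
\end{theorem}
\begin{proof}
Let $k=2n+1$. Any $k\times k$ matrix with positive entries defines a Lorentzian metric space with points $a_1,\dots,a_k,b_1,\dots,b_k$: the entries are the distances from $a_i$ to $b_j$, and all other distances are zero. If this space has a distance-preserving map to $M$, then the matrix lies in the image of the map
$$
(p_1,\dots,p_k,p'_1,\dots,p'_k)\mapsto\big(d_M(p_i,p'_j)\big)\in\R^{k^2},
$$
defined on the open subset of $M^{2k}$ where all these distances are positive. This map is locally Lipschitzian by item (3) of Th.~\ref{th:known}. Since $2kn<k^2$, its image has measure zero.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Consider the order on $a_1,a_2,a_3,b_1,b_2,b_3$ whose only relations are $a_i\prec b_j$ for $i\ne j$. It embeds in $G$ by Cor.~\ref{cor:order}, but it does not embed in the Lobachevsky plane with any left-invariant structure. Indeed, by \cite{sachkov} there are two functions $f_1,f_2$ on $\Aff$ such that $q'\in J^+(q)$ if and only if $f_1(q)\le f_1(q')$ and $f_2(q)\le f_2(q')$. For each $i$, one of these inequalities must fail for the pair $(a_i,b_i)$. So the same function $f$ is responsible for two indices $i\ne j$, and $f(b_i)<f(a_i)\le f(b_j)<f(a_j)\le f(b_i)$, which is impossible.
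\end{example}

\begin{example}
Take points $o,o'$ and $a_i,b_i$, $i=1,\dots,k$, whose only nonzero distances are
$$
D(o,a_i)=D(b_i,o')=\eps,\quad D(a_i,b_i)=1,\quad D(o,b_i)=D(a_i,o')=1+\eps,\quad D(o,o')=1+2\eps .
$$
Embed this space in $G$ by Th.~\ref{th:main}. The diamonds $J^+(a_i)\cap J^-(b_i)$ are pairwise disjoint, since $b_j\notin J^+(a_i)$ for $i\ne j$. Call the distance between the tips of a diamond its height. Then, for every $k$ and $\eps$, some diamond in $G$ of height less than $1+3\eps$ contains $k$ disjoint diamonds of height greater than $1-\eps$.
\end{example}

\begin{example}\label{ex:riem}
Theorem~\ref{th:main} has no Riemannian analogue. In a connected Lie group with a left-invariant Riemannian metric, the closed balls of radius $2$ are compact and isometric to each other. So the number of points with pairwise distances in $[\frac12,\frac32]$ is bounded. Hence, for large $N$, the metric space of $N$ points at mutual distance $1$ does not embed with error less than $\frac12$.
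\end{example}

\end{document}
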